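Claude

*Autonomous unpublished manuscript*

*Research Note*

# On Deducing Approximate Independence from $d$-Separation When Feedback Rarely Fails to Settle

## Abstract

Neal (2000) showed that unique solvability does not make $d$-separation valid in discrete networks with feedback, but that it is enough for causal updating to reach the solution for every value of the disturbances. I determine how far "every" can be relaxed in finite networks. Suppose that updating fails with probability at most $\varepsilon$, and that the conditioning variables take $T$ joint values when it succeeds. Each $d$-separation has a depth $k\ge1$, read from the graph, which is infinite exactly for $\sigma$-separations. For finite $k$, the total variation distance from conditional independence is $O\big((\varepsilon^{2k}T)^{1/(2k+1)}\big)$, with a constant depending on the graph. For every graph and every separation of finite depth, the least $T$ that permits a distance of $1/4$ is of order $\varepsilon^{-2k}$. For each $k$, the exponent $1/(2k+1)$ is attained on some graph.

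&nbsp;

A causal network with feedback consists of a directed graph on nodes $1,\ldots,n$, which may contain cycles, together with an equation $X_i=f_i(X_{\mathrm{pa}(i)},U_i)$ for each node. Here $\mathrm{pa}(i)$ is the set of parents of $i$, which does not include $i$, and the disturbances $U_i$ are independent. In this note all variables take finitely many values, each value of $U_i$ has positive probability, and $f_i$ need not use all of its arguments. Let $A$, $B$ and $C$ be disjoint sets of nodes. If the graph is acyclic and $C$ $d$-separates $A$ from $B$, then $X_A$ and $X_B$ are independent given $X_C$ (Pearl, 1988).

Pearl and Dechter (1996) asserted the same for cyclic graphs whenever the equations have a unique solution. Neal (2000) refuted this, and described a repair suggested by Pearl: repeatedly recomputing the variables from their parents must lead to the solution, whatever the disturbances and whatever the initial state. Forré and Mooij (2017, Theorem 3.8.12) later showed that it suffices for every ancestral set of nodes (one that contains all parents of its members) to have uniquely solvable equations. Neither condition tolerates exceptions of positive probability. Neal remarked on the burden of verifying the repair, and one might hope to lighten it by checking only that exceptions are rare.

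To examine this hope, define an *updating scheme* to be a sequence of sets of nodes, with the variables in each set recomputed simultaneously. It is *fair* if every node appears infinitely often. Say that a value $u$ of the disturbances *settles* if some scheme carries all initial states to one and the same solution, which is then the value of $X$. The *failure probability* is the probability that $U$ does not settle. When it does not, $X$ may be assigned by any rule, and all bounds below hold for every such rule.

Let $T$ be the number of values that $X_C$ takes as $u$ ranges over the settling disturbances. States visited only on the way to a solution are not counted. Let $\Delta$ be the total variation distance from the law of $(X_A,X_B,X_C)$ to the set of laws under which $X_A$ and $X_B$ are independent given $X_C$.

How large $\Delta$ can be depends on a number obtained from the graph. Write $\mathrm{fam}(i)=\{i\}\cup\mathrm{pa}(i)$. For a strongly connected component $S$, write $\mathrm{fam}(S)$ for the union of the $\mathrm{fam}(i)$ with $i\in S$. Form an undirected graph as follows:

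1) Take as nodes the set $W$ consisting of $A\cup B\cup C$ and its ancestors.

2) Put an edge of length 0 between any two nodes lying in a common $\mathrm{fam}(i)$, with $i\in W$.

3) Put an edge of length 1 between any other two nodes lying in a common $\mathrm{fam}(S)$, with $S\subseteq W$.

4) Remove the nodes in $C$.

The *depth*, $k$, is the least length of a path from $A$ to $B$, or $\infty$ if there is no path. Step (2) is moralization, so $C$ $d$-separates $A$ from $B$ exactly when $k\ge1$. Steps (2) and (3) together moralize the collapsed graph of Spirtes (1995), so $k=\infty$ is his criterion for non-linear systems, which Forré and Mooij developed as $\sigma$-separation. I prove three results about the depths in between.

**Theorem 1.** *Suppose a finite network has failure probability at most $\varepsilon<1$. Let $\nu$ be the number of strongly connected components in $W$ with more than one node. If $1\le k<\infty$, then*
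$$\Delta\;\le\;\varepsilon+\big(9^{\nu}\,\varepsilon^{2k}\,T\big)^{1/(2k+1)}.$$
*For $k=1$, the factor $9^\nu$ may be replaced by 4. If $k=\infty$, then $\Delta\le2\varepsilon$.*

**Theorem 2.** *For any graph on $n$ nodes, any $A,B,C$ of finite depth $k$, and any integer $K\ge3$, there is a finite network on that graph with failure probability at most $k/K$ for which*
$$T\le 2^nK^{2k},\qquad \Delta\ \ge\ 1-1/\sqrt2-k/K.$$
*Outside an event of probability at most $k/K$, every fair scheme converges from every initial state. By adding two nodes that are not ancestors of any original node, one can also make the solution unique for every value of the disturbances.*

**Theorem 3.** *For each $k\ge1$ there are a graph, sets $A,B,C$ of depth $k$, and a constant $c_k$ with the following property. Whenever $0<\sqrt\varepsilon\le\delta\le1/30$, some finite network on this graph has failure probability at most $\varepsilon$, has $\Delta\ge\delta$, and has $T\le c_k\,\delta^{2k+1}\varepsilon^{-2k}$.*

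Since $1-1/\sqrt2>0.29$, Theorems 1 and 2 locate the threshold on every graph. For $1\le k<\infty$ and $0<\varepsilon\le1/25$, the least $T$ compatible with $\Delta\ge1/4$ and failure probability at most $\varepsilon$ lies between
$$9^{-\nu}\,5^{-(2k+1)}\,\varepsilon^{-2k}\qquad\text{and}\qquad 2^n\lceil k/\varepsilon\rceil^{2k}.$$
In particular, the $\sigma$-separations are the only $d$-separations for which rare failure implies near independence regardless of $T$.

Figure 1 shows the basic example. Each of $X_1=(\alpha,r)$ and $X_2=(\beta,s)$ consists of a fair bit and an independent uniform *label* from $\{1,\ldots,K\}$. Bits are added modulo 2, and square brackets denote indicators. A *record* is a triple $(J,y,z)$, where $J$ is a set of two distinct labels and $y$ and $z$ are bits. There are fewer than $2K^2$ records. Say that
$$\begin{aligned}
X_1\text{ accepts }(J,y,z)\quad&\text{if } r\in J\text{ and } y=\alpha+[r=\min J],\\
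X_2\text{ accepts }(J,y,z)\quad&\text{if } s\in J\text{ and } z=\beta+[s=\max J].
\end{aligned}$$
If $r=s$, then $K-1$ records are accepted by both. If $r\ne s$, the only one is
$$\big(\{r,s\},\ \alpha+e,\ \beta+e\big),\qquad e=[r<s].\tag{1}$$
Let $\rho(X_1,X_2)$ be a fixed choice of a record accepted by both. The variable $X_3$ holds either a record or a *request*, which is a possible value of $X_1$. The variable $X_4$ holds either a record or a blank. The variables $X_5$ and $X_6$ are bits.

---

$$X_1\to X_3\rightleftarrows X_4\leftarrow X_2,\qquad\qquad X_1,X_2,X_3\to X_5\rightleftarrows X_6$$

$$\begin{aligned}
X_1&=U_1,\qquad X_2=U_2,\\[2pt]
X_3&=\begin{cases}X_4&\text{if $X_4$ is a record that $X_1$ accepts,}\\ \text{the request }X_1&\text{otherwise,}\end{cases}\\[2pt]
X_4&=\begin{cases}X_3&\text{if $X_3$ is a record that $X_2$ accepts,}\\ \rho(X_3,X_2)&\text{if $X_3$ is a request,}\\ \text{blank}&\text{otherwise,}\end{cases}\\[2pt]
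X_5&=[X_3\ne\rho(X_1,X_2)]\,(X_6+1),\qquad X_6=X_5.
\end{aligned}$$

Figure 1: A network that always has a unique solution and settles with probability $1-1/K$. The sets $A=\{1\}$, $B=\{2\}$, $C=\{3,4\}$ have depth 1.

---

To check the claims in the caption, fix $X_1$ and $X_2$, and let $\Phi$ be the map on values of $X_4$ obtained by going once around the loop through $X_3$. A record accepted by both inputs is fixed by $\Phi$. A record accepted by $X_1$ alone is sent to the blank. Everything else is sent to $\rho=\rho(X_1,X_2)$. The solutions of this loop are therefore those in which $X_3=X_4$ is a record accepted by both. The last two equations are Neal's device for removing unwanted solutions. They are contradictory unless $X_3=\rho$, in which case they give $X_5=X_6=0$. The whole system thus always has exactly one solution.

If $r=s$, the loop can remain at a record other than $\rho$, so the disturbances do not settle. If only one record is accepted by both inputs, however, $\Phi\circ\Phi$ is the constant $\rho$, and every fair scheme converges. To see this, wait until $X_1$ and $X_2$ have been updated, and divide the remaining time into rounds in which every node is updated. By induction, after $t$ rounds the value of each loop variable is always the result of passing some earlier value through at least $t$ consecutive equations around the loop. For large $t$ this includes two full applications of $\Phi$, so $X_3=X_4=\rho$. Then $X_5$ and $X_6$ become 0. The same argument applies if $X_3$ and $X_4$ read each other through chains of copies.

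Now condition on $r\ne s$. By (1), each record arises from two equally likely values of the disturbances, one with $e=0$ and one with $e=1$.¹ The resulting law, $P^*$, has the following property:

$(*)$ There are bits $\alpha$ and $\beta$, determined by $X_A$ and $X_B$ respectively, such that $\alpha$ is fair given $X_C$ and $\alpha+\beta$ is a function $\gamma(X_C)$.

If $Q$ makes $X_A$ and $X_B$ conditionally independent, it does the same for $\alpha$ and $\beta$. Summing over the values of $(\alpha,\beta,X_C)$ and using the Cauchy–Schwarz inequality twice gives
$$\sum\min(P^*,Q)\le\sum_c\sqrt{P^*(c)Q(c)}\sum_{x=0}^1\sqrt{\tfrac12\,Q(\alpha=x\mid c)\,Q(\beta=x+\gamma(c)\mid c)}\le\frac1{\sqrt2}.$$
Hence a law with property $(*)$ is at distance at least $1-1/\sqrt2$ from conditional independence. Conditioning on an event moves a law by at most the probability of the complement, so in Figure 1 we have $\Delta\ge1-1/\sqrt2-1/K$.

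> ¹ The record shows both labels but conceals which side supplied which. Obtaining a shared secret from such anonymity is an idea of Alpern and Schneider (1983). The loop's policy of checking a value and restarting on rejection is in the spirit of Awerbuch, Patt-Shamir and Varghese (1991).

*Proof of Theorem 2.* Take a path $v_0,\ldots,v_q$ of length $k$ from $A$ to $B$, with distinct nodes, none in $C$. Each variable will be a tuple of registers, and a node with no registers is constant. Give $v_t$ a register holding a fair bit $\beta_t$ drawn from its disturbance. All bits and labels drawn in this way are independent. Any node $i$ with $v_t\in\mathrm{fam}(i)$ can read those drawn at $v_t$, either from a parent or from its own disturbance. For each $t\ge1$, add new registers as follows.

If the edge from $v_{t-1}$ to $v_t$ has length 0, choose $i\in W$ with both ends in $\mathrm{fam}(i)$. Give $i$ a register that computes $\gamma_t=\beta_{t-1}+\beta_t$.

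If the edge has length 1, then $v_{t-1}\in\mathrm{fam}(i)$ and $v_t\in\mathrm{fam}(i')$ for distinct $i,i'$ in one strongly connected component of $W$. Draw labels $r_t$ at $v_{t-1}$ and $s_t$ at $v_t$, and store them in registers there. Give $i$ a register that acts as $X_3$ with input $(\beta_{t-1},r_t)$, and give $i'$ one that acts as $X_4$ with input $(\beta_t,s_t)$. Connect these two by copying registers along directed paths from $i$ to $i'$ and back. When the register at $i$ holds $(J,y,z)$, write $\gamma_t=y+z$. When it holds a request, write $\gamma_t=0$.

In either case, copy the register at $i$ along a directed path, possibly trivial, to a node in $A\cup B\cup C$. Say that $\gamma_t$ is *delivered* to $A$, $B$ or $C$ accordingly.

Let $D$ be the event that $r_t\ne s_t$ for all $k$ edges of length 1. Its complement has probability at most $k/K$. The only cycles among registers are the $k$ loops, whose inputs come directly from the disturbances, so on $D$ every fair scheme converges from every initial state to a single solution. The registers that store disturbances all lie outside $C$. In any solution, therefore, $X_C$ is determined by the $k$ records and the other $q-k$ bits $\gamma_t$. This gives $T\le2^{q-k}(2K^2)^k\le2^nK^{2k}$.

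On $D$, equation (1) shows that $\gamma_t=\beta_{t-1}+\beta_t$ for every $t$. Let $\alpha$ be $\beta_0$ plus the $\gamma_t$ delivered to $A$, and let $\beta$ be $\beta_q$ plus the $\gamma_t$ delivered to $B$. Then $\alpha+\beta$ is the sum of the $\gamma_t$ delivered to $C$. Consider the operation that flips every $\beta_t$ and exchanges every $r_t$ with $s_t$. It is a measure-preserving map of $D$ onto itself. It preserves all records and all $\gamma_t$, and hence $X_C$, but it flips $\alpha$. So $(*)$ holds given $D$, and the bound on $\Delta$ follows.

Finally, append nodes like $X_5$ and $X_6$, the first having all original nodes as parents. For its indicator, use the event that some register acting as $X_3$ differs from its own $\rho$. This leaves exactly one solution for each value of the disturbances, and does not affect convergence on $D$. ∎

The dependence in these examples has a geometric source. Think of $U_1$ in Figure 1 as choosing a row and $U_2$ a column. The pairs that accept a given record form a *rectangle*, that is, a product of a set of rows and a set of columns. Conditioning on a rectangle preserves independence. But half of each of these rectangles lies in the rare event $r=s$, where they overlap heavily, and the other half is far from being a rectangle. The upper bound comes from showing that this requires many rectangles.

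Let $\mu$ be a product probability measure on a finite set $\Omega$ of pairs $(a,b)$, each of positive probability. I write $\mu$ for its two marginals as well. For $H\subseteq\Omega$, let $m(H)$ be the minimum of $\mu(H\,\triangle\,R)$ over rectangles $R$. The empty rectangle is allowed, so $m(H)\le\mu(H)$.

**Lemma.** *If a non-empty set $H$ is partitioned into sets $H_c$, each the intersection of $H$ with a rectangle, then*
$$\sum_c m(H_c)\sqrt{\mu(H_c)}\le2\,\mu(\Omega\setminus H),\tag{2}$$
$$\sum_c m(H_c)\sqrt{\mu(H_c)/\mu(H)}\le3\,m(H).\tag{3}$$

*Proof.* Write $H_c=H\cap(E_c\times F_c)$, ignoring empty parts. Let $\phi_c(a)$ be the measure of the set of $b$ with $(a,b)\in H_c$, and let $d(a)$ be that of the set of $b$ with $(a,b)\notin H$. For $a\in E_c$ we have $\mu(F_c)-\phi_c(a)\le d(a)$. Approximate $H_c$ by keeping those rows of $E_c\times F_c$ that it at least half fills. This gives
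$$m(H_c)\le\sum_{a\in E_c}\mu(a)\min\{\phi_c(a),\,\mu(F_c)-\phi_c(a)\}\le\frac{2}{\mu(F_c)}\sum_a\mu(a)\,\phi_c(a)\,d(a).$$
Since $\sum_c\phi_c(a)\le1$, it follows that $\sum_c\mu(F_c)\,m(H_c)\le2\mu(\Omega\setminus H)$. The same holds with $E_c$ in place of $F_c$. As $\sqrt{\mu(H_c)}\le(\mu(E_c)+\mu(F_c))/2$, we obtain (2).

For (3), take a rectangle $R$ attaining $m(H)$. Put $z=\mu(R\setminus H)$, $H_c'=H_c\cap R$ and $\lambda_c=\mu(H_c\setminus R)$. Then $m(H)=z+\sum_c\lambda_c$, and $\mu(R)\le\mu(H)+z\le2\mu(H)$. Applying (2) within $R$, with the measure $\mu/\mu(R)$, yields
$$\sum_c m(H_c')\sqrt{\mu(H_c')}\le2z\sqrt{\mu(R)}\le2\sqrt2\,z\sqrt{\mu(H)}.$$
(This is trivial if $H\cap R$ is empty.) We also have $m(H_c)\le m(H_c')+\lambda_c$. Since $m(H_c')\le\mu(H_c')$,
$$m(H_c')\Big(\sqrt{\mu(H_c)}-\sqrt{\mu(H_c')}\Big)\le\tfrac12\lambda_c\sqrt{\mu(H_c')}.$$
Together these give $m(H_c)\sqrt{\mu(H_c)}\le m(H_c')\sqrt{\mu(H_c')}+\tfrac32\lambda_c\sqrt{\mu(H)}$. Summing over $c$ proves (3), because $2\sqrt2<3$. ∎

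*Proof of Theorem 1.* The plan is to cut the network between $A$ and $B$ in $k$ different ways. Dependence has to cross all $k$ cuts, and each strongly connected component can help with only one of them.

Let $\mu$ be the law of $U$, and let $G$ be the set of settling values. A solution of the equations of an ancestral set is never altered by updating, however it is extended to the other nodes. Consequently:

$(\dagger)$ For $u\in G$, the equations of any ancestral set have just one solution, namely the restriction of $X$.

List the strongly connected components of $W$ as $S_1,S_2,\ldots$, in an order that makes each $W_t=S_1\cup\cdots\cup S_t$ ancestral. A *history* at stage $t$ is a value $h$ taken by $X_{C\cap W_t}$ on $G$. Let $G_h$ be the part of $G$ on which it is taken. At stage 0 there is one history, with $G_h=G$. At the final stage there are $T$.

Suppose $1\le k<\infty$, and fix $j\in\{1,\ldots,k\}$. For *cut $j$*, call a node of $W\setminus C$ *left* if its distance from $A$ in the graph of steps (1)–(4) is less than $j$, and *right* otherwise. Thus $A$ is left, $B$ is right, and each set $\mathrm{fam}(i)\setminus C$ with $i\in W$ lies on one side. Say that $S_t$ *straddles* the cut if $\mathrm{fam}(S_t)\setminus C$ meets both sides. Such a component has more than one node. It straddles no other cut, since distances within $\mathrm{fam}(S_t)\setminus C$ differ by at most 1. If $\nu_j$ components straddle cut $j$, we therefore have $\sum_j\nu_j\le\nu$.

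Assign each equation $i\in W$ to a side that contains $\mathrm{fam}(i)\setminus C$, using a single side for all equations of any component that does not straddle. Write $u=(a,b)$, where $b$ collects the disturbances of the right equations and $a$ collects all the others. Let $m_j$ be the function $m$ for this product structure.

For a history $h$ at stage $t$, let $E_h$ be the set of $a$ for which the left equations in $W_t$ can be solved for the left variables in $W_t$, with $X_{C\cap W_t}$ held at $h$. Choose such a solution, $\xi_h(a)$, for each $a\in E_h$. Define $F_h$ and $\eta_h(b)$ in the same way on the right. For $(a,b)\in E_h\times F_h$, the values $\xi_h(a)$, $\eta_h(b)$ and $h$ together solve all the equations of $W_t$. By $(\dagger)$,
$$G_h=G\cap(E_h\times F_h),\tag{4}$$
and on $G_h$ the left and right variables of $W_t$ equal $\xi_h(a)$ and $\eta_h(b)$.

Consider the extensions $h'$ of $h$ to stage $t+1$. By (4), the sets $G_{h'}$ partition $G_h$ in the manner required by the Lemma, so
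$$\sum_{h'}m_j(G_{h'})\sqrt{\mu(G_{h'})/\mu(G_h)}\le3\,m_j(G_h).\tag{5}$$

More is true if $S_{t+1}$ does not straddle the cut. Suppose its equations are on the left, the other case being symmetric. Then $F_{h'}=F_h$ for every $h'$. If $(a,b)\in G_{h'}$ and $(a,b')\in G_h$, then (4) gives $(a,b')\in G_{h'}$. So the sets $G_{h'}$ are obtained from $G_h$ by partitioning the rows. Partitioning a best rectangle for $G_h$ in the same way shows that
$$\sum_{h'}m_j(G_{h'})\le m_j(G_h).\tag{6}$$

From now on let $h$ denote a final history, with restrictions $h_0,h_1,\ldots$ to the successive stages. Let $\pi_j(h)$ be the product of the ratios $\mu(G_{h_t})/\mu(G_{h_{t-1}})$ over those $t$ for which $S_t$ straddles cut $j$. The whole space is a rectangle, so $m_j(G)\le\varepsilon$. Using (5) at the straddling stages and (6) at the others, we obtain
$$\sum_h m_j(G_h)\sqrt{\pi_j(h)}\le3^{\nu_j}\varepsilon.\tag{7}$$

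The ratios are at most 1, their product over all stages is $\mu(G_h)/\mu(G)$, and no stage is used by two cuts. Hence $\prod_j\pi_j(h)\ge\mu(G_h)$. Put $m_h=\min_jm_j(G_h)$, which is at most $\mu(G_h)$. Hölder's inequality and (7) give
$$\sum_h m_h^{1+1/(2k)}\le\sum_h\prod_{j=1}^k\Big(m_j(G_h)\sqrt{\pi_j(h)}\Big)^{1/k}\le3^{\nu/k}\varepsilon.$$
The sum has $T$ terms, so a second use of Hölder's inequality gives
$$\sum_h m_h\le\big(9^\nu\varepsilon^{2k}T\big)^{1/(2k+1)}.\tag{8}$$

For $k=1$, we may instead apply (2) directly to the final histories. This gives $\sum_hm_h^{3/2}\le2\varepsilon$, and so (8) holds with 4 in place of $9^\nu$. For $k=\infty$, use the single cut whose left nodes are those at finite distance from $A$. No component straddles it, so (6) gives $\sum_hm_h\le\varepsilon$.

It remains to show that $\Delta\le\theta$, where $\theta=\varepsilon+\sum_hm_h$. For each $h$, choose a cut and a rectangle $R_h$ for that cut with $\mu(G_h\,\triangle\,R_h)=m_h$. Extend $\xi_h$ and $\eta_h$ arbitrarily to all rows and columns. Carry the restriction of $\mu$ to $R_h$ over to the values of $(X_A,X_B,X_C)$, by reading $X_A$ from $\xi_h(a)$, reading $X_B$ from $\eta_h(b)$, and setting $X_C=h$. Let $Q$ be the sum of these measures. For each value of $X_C$, it is a product measure in $X_A$ and $X_B$.

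The $\ell_1$ distance from $Q$ to the true law is at most $\theta$. If $Q=0$, then $\theta\ge1$ and there is nothing to prove. Otherwise, normalizing $Q$ moves it by at most a further $\theta$. Total variation is half the $\ell_1$ distance, so $\Delta\le\theta$. ∎

To attain this bound below the threshold, I use a first loop that creates dependence only occasionally, and let it switch on the other loops when it does.

*Proof of Theorem 3.* The graph has parentless nodes $V_0,\ldots,V_k$ and, for $t=1,\ldots,k$, the arrows
$$V_{t-1}\to Y_t\rightleftarrows Y_t'\leftarrow V_t.$$
In addition, $Y_1$ is a parent of $Y_t$ and $Y_t'$ for every $t\ge2$. Let $A=\{V_0\}$ and $B=\{V_k\}$, and let $C$ consist of all the loop nodes. Steps (1)–(4) leave a path of $k$ edges of length 1, so the depth is $k$.

Fix positive integers $L$ and $M$. There are $N=M(L+1)$ labels, namely the *starred* labels $*_i$ and the *plain* labels $(l,j)$, where $i,j\in\mathbb Z_M$ and $1\le l\le L$. As before, $V_t$ draws a fair bit $\beta_t$, and loop $t$ has inputs $(\beta_{t-1},r_t)$ and $(\beta_t,s_t)$, with uniform labels drawn at $V_{t-1}$ and $V_t$.

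The first loop obeys the equations for $X_3$ and $X_4$ in Figure 1, but with different records. A *special* record $(i,l,j,y,z)$ is accepted
$$\begin{aligned}
\text{by }(\beta_0,r_1)\quad&\text{if }r_1\in\{*_i,(l,j)\}\text{ and }y=\beta_0+[r_1\text{ is starred}],\\
\text{by }(\beta_1,s_1)\quad&\text{if }s_1\in\{*_i,(l,j+i)\}\text{ and }z=\beta_1+[s_1\text{ is starred}].
\end{aligned}$$
Call a pair of labels *matched* if exactly one is starred, or if both are plain with the same $l$. Call it *clashing* if both are the same starred label. A matched pair jointly accepts exactly one special record, a clashing pair at least one, and any other pair none. For each label $r$, add one *ordinary* record. The first input accepts it when $r_1=r$, and the second accepts it when $(r,s_1)$ is neither matched nor clashing.

Some record is now always accepted by both inputs, so $\rho$ can be defined. That record is unique unless the labels clash. The probability of a clash is $M/N^2$, and that of a match is
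$$p=\frac{3LM^2}{N^2}=\frac{3L}{(L+1)^2}\ge\frac3{4L}.$$

When $Y_1$ holds a special record, each later loop acts as in Figure 1, with the labels numbered from 1 to $K=N$. Otherwise both of its variables are set to blank. Let $D$ be the event that the first pair does not clash and that, if it is matched, $r_t\ne s_t$ for all $t\ge2$. The convergence argument given for Figure 1, applied to the first loop and then to the others, shows that all values in $D$ settle. Also,
$$1-\mu(D)\le\frac M{N^2}+\frac{(k-1)p}N\le\frac{3k}{ML^2},\qquad T\le N+4LM^2(2N^2)^{k-1}\le8^kL^{2k-1}M^{2k}.$$

Take $L=\lfloor1/(30\delta)\rfloor$ and $M=\lceil3k/(\varepsilon L^2)\rceil$, so that $1-\mu(D)\le\varepsilon$. The assumptions on $\delta$ give $L\ge1/(60\delta)$ and $\varepsilon L^2\le1$, and hence $M\le6k/(\varepsilon L^2)$. The required bound on $T$ follows, with $c_k=8^k(6k)^{2k}60^{2k+1}$.

To bound $\Delta$, fix a value $c$ of $X_C$ that occurs on $D$ and whose first record is special. That record allows three label pairs in $D$, which give three different values of $(\beta_0,\beta_1)$. For each of them, the later records determine all remaining bits and labels, and $\beta_1+\beta_k$ depends only on $c$. The $2\times2$ table of the probabilities of $(\beta_0,\beta_k)$ jointly with $X_C=c$ and $D$ thus has three equal entries, $w_c$, and one zero. Its smaller singular value is $w_c(\sqrt5-1)/2>0.6\,w_c$.

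Under any conditionally independent law, the table of $(\beta_0,\beta_k)$ jointly with $X_C=c$ has rank at most one. It therefore differs from the table above by at least $0.6\,w_c$ in operator norm, and so also in the sum of absolute entries. Now $\sum_c3w_c\ge p-\varepsilon$, and the complement of $D$ has mass at most $\varepsilon$. Hence
$$\Delta\ge\tfrac12\big(0.2\,(p-\varepsilon)-\varepsilon\big)\ge\frac3{40L}-\varepsilon\ge2\delta-\delta^2\ge\delta.\qquad∎$$

The condition in Neal's note also ranges over all initial states, and this requirement cannot be relaxed to most initial states. In Figure 1, drop the labels, use two records, 0 and 1, that are always accepted, and let $\rho=\alpha+\beta$. Give $X_4$ many extra states, each treated as a blank. The solution is still unique. For every value of the disturbances, updating repeatedly in the order $1,\ldots,6$ reaches it whenever $X_4$ does not start at a record, which excludes an arbitrarily small fraction of initial states. Yet $(*)$ holds for this solution, in which $X_C$ takes only two values.

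The proof of Theorem 1 uses the dynamics only through $(\dagger)$. It therefore also applies when the condition of Forré and Mooij holds with probability at least $1-\varepsilon$, and at $\varepsilon=0$ it reduces to their theorem for finite networks. The case $k=\infty$ is essentially a consequence of their theorem on $\sigma$-separation (2017, Theorem 3.8.11). What is new here is the treatment of finite depth with $\varepsilon>0$.

Ferradini, Gitton and Vilasini (2025) handle multiple solutions differently, by giving each solution the weight of its disturbances and renormalizing. They find a graph on which no finite model of their kind distinguishes $d$-separation from $\sigma$-separation. This does not conflict with Theorem 2, because their rule changes the law of the disturbances. On the first four nodes of Figure 1, it raises the probability of $r=s$ from $1/K$ to $1/2$.

Rectangle arguments such as (4) are standard in communication complexity. The closest result I know to the Lemma is that of Romashchenko and Zimand (2019), who bound the dependence created by a cover with rectangles in terms of the largest number that overlap. Their bound does not improve when overlaps are rare. The approximation of a set by a rectangle through trimming its rows also appears in Ellis, Friedgut, Kindler and Yehudayoff (2016).

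I have not tried to optimize the constants, and Theorem 3 establishes sharpness below the threshold only for particular graphs and for $\delta\ge\sqrt\varepsilon$. The threshold itself holds for every graph, and it says how much checking Pearl's repair needs. Suppose one draws disturbances at random and tests whether each draw settles. On a fixed graph, a separation of finite depth $k\ge1$ is approximately valid, with high confidence, once a large multiple of $T^{1/(2k)}$ draws have all settled. A small multiple is not enough, since the networks of Theorem 2 will usually pass such a test.
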